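# Sharp Bounds on Probabilities of Causation from Menus of Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilities of causation (PoCs) are usually bounded from two sources: an experiment, where a unit has one treatment available, and an observational study, where it has all of them. Shu and Li recently determined the sharp bounds from these two sources in every dimension. We ask what the menus in between reveal, when each unit takes the available treatment it ranks highest. We give the sharp bounds for every family of menus that is closed under unions of overlapping members. The lower bound is always a minimum cut, and the upper bound is a linear program no larger than the data. For hierarchical menus the upper bound has a closed form, in which the three terms of Shu and Li become one. We also characterize exactly when the bounds meet. Finally, for $2^{(\lambda+o(1))k}$ individuals with random rankings of $k$ treatments, we find the limiting sharp interval for the probability of necessity and sufficiency. It is a point at $\lambda=0$ and widens to the Fréchet interval at $\lambda=1$.

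## 1 Introduction

People often choose a treatment from an incomplete list. A drug may be out of stock, an insurer may cover only one class of therapies, and a protocol may allow only a range of doses. A physician looking at such records may want to know how many patients would recover on one drug and not on another. This is a probability of causation (Pearl, 1999). It involves several potential outcomes of one unit, so the data usually determine only an interval. The existing theory uses two kinds of list, a single treatment and all treatments. We ask how the sharp interval changes when other lists are observed too.

For binary variables, Tian and Pearl (2000) found the sharp bounds by the linear-programming method of Balke and Pearl (1997). Li and Pearl (2024) and Shu, Wang and Li (2025) bounded multi-valued PoCs, and Shu and Li (2026) proved the latter bounds sharp and merged them into one theorem. Further studies can be treated as levels of an instrument. Song et al. (2024) characterize the compatible laws of the potential outcomes in that setting, with no link between a unit's choices at different levels. Kamat (2024) does link the choices through a preference ranking, and bounds average effects by a linear program over latent types. The difficulty is that $k$ treatments and $n$ outcomes give $k!\,n^k$ such types.

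Our tools come from choice theory and combinatorics. When all menus are observed and there are no outcomes, the polynomials of Block and Marschak (1960) characterize random rankings (Falmagne, 1978), and Fiorini (2004) interpreted them as a flow. Kono, Saito and Sandroni (2023) use this flow to bound unobserved choice probabilities, and Turansick (2022) uses it to decide when the law of the ranking is unique. Building sets and their trees are taken from Postnikov (2009) and Feichtner and Sturmfels (2005). Describing trees by branching flows goes back to Martin, Rardin and Campbell (1990). To our knowledge, none of this has been used to bound PoCs.

**Contributions.**

- We give the sharp bounds on every conjunctive PoC whenever the menus form a building set (Theorem 6). The theorem of Shu and Li is the case of the smallest building set.
- We obtain closed forms for hierarchical menus and for the family of all menus. For dose ranges the upper bound encodes arbitrary fractional matching problems, and without the building-set condition it is NP-hard.
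- We characterize point identification by the zero pattern of a linear transform of the data (Theorem 13). We also find the exact limiting interval in random populations (Theorem 14).

Section 4 proves the bounds and treats particular families of menus. Section 5 studies when the bounds meet.

## 2 Preliminaries

Write $[k]=\{1,\dots,k\}$. The treatments are indexed by $j\in[k]$, with $k\ge2$, and the outcomes by $i\in[n]$. A unit's *response type* is $R=(R_1,\dots,R_k)$, where $R_j$ is its outcome under treatment $j$. An experiment gives the law of each $R_j$. An observational study gives the law of $(X,R_X)$, where $X$ is the treatment received.

Fix target outcomes $i_1,\dots,i_k$ and let $A_j=\{R_j=i_j\}$. We say that treatment $j$ *hits* if $A_j$ holds and *misses* otherwise. The probability of necessity and sufficiency is $\mathrm{PNS}(k)=\mathbb P(A_1,\dots,A_k)$. Adding a factual event $(X,R_X)\in G$ gives the other PoCs. The two sources determine
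$$d_j=\mathbb P(A_j,\,X\ne j),\qquad s_j=\mathbb P(A_j^c,\,X\ne j),\qquad \gamma_j=\mathbb P(A_j,\,X=j)\,\mathbf 1\{(j,i_j)\in G\}.$$

**Theorem 1** (Shu and Li, 2026). *From experimental and observational data, the sharp bounds on $\mathbb P(A_1,\dots,A_k,(X,R_X)\in G)$ are*
$$\max\Big\{0,\ \sum_j\gamma_j-\sum_js_j,\ \max_j\Big(\gamma_j-\sum_{\ell\ne j}s_\ell\Big)\Big\}$$
*and*
$$\min\Big\{\sum_j\gamma_j,\ \min_j(d_j+\gamma_j),\ \min_{I\subseteq[k],\,|I|\ge2}\frac{1}{|I|-1}\sum_{j\in I}d_j\Big\}.$$

They also allow treatments without a target. We will rederive Theorem 1 and do not use it in the general proofs.

We use the max-flow/min-cut theorem (Ford and Fulkerson, 1956) and the circulation theorem of Hoffman (1960). The latter concerns a finite digraph in which each arc has a lower bound and an upper bound at least as large. A circulation within the bounds exists if and only if, for every vertex set $W$, the lower bounds of the arcs entering $W$ sum to at most the upper bounds of the arcs leaving $W$.

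## 3 Notation and Definition

A *menu* is a non-empty set $M\subseteq[k]$. A *design* $\mathcal B$ is a family of menus containing $[k]$ and all singletons.

Each unit has a response type and a strict ranking of the treatments. Their joint law is arbitrary, so any confounding is allowed. Offered $M$, the unit takes its highest-ranked member $X_M$. Every menu is offered to the same population, and the offer changes neither the ranking nor $R$. The data are the tables
$$p_M(j,i)=\mathbb P(X_M=j,\ R_j=i),\qquad j\in M\in\mathcal B,\ i\in[n].$$

A joint law producing these tables is *compatible*, and we assume that one exists. The singletons give the experimental data and $[k]$ gives the observational data. In the *minimal design*, which has no other menus, the ranking imposes no restriction.

A *query* specifies a set $G_N\subseteq N\times[n]$ for each $N\in\mathcal B$, and asks for
$$\theta=\mathbb P\big((X_N,R_{X_N})\in G_N\ \text{ for all }N\in\mathcal B\big).$$
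The query of Theorem 1 has $G_{\{j\}}=\{(j,i_j)\}$ and $G_{[k]}=G$, and leaves the other menus unrestricted. Let $\Theta$ be the set of values of $\theta$ over compatible laws. These laws form a polytope, so $\Theta$ is a closed interval.

**Definition 2.** A design is a *building set* if $M\cup N\in\mathcal B$ whenever $M,N\in\mathcal B$ and $M\cap N\ne\varnothing$.

Together with the singletons and $[k]$, each of the following is a building set:

- all menus;
- all menus that omit at most $t$ treatments, for a given $t$;
- all menus that contain a fixed default treatment;
- all dose ranges $\{a,a+1,\dots,b\}$;
- any *hierarchical* family, meaning that any two menus are nested or disjoint.

Except in Proposition 12, $\mathcal B$ is a building set from now on.

**Cells and trees.** A *cell* is a triple $e=(M,j,i)$ with $j\in M\in\mathcal B$ and $i\in[n]$. Its *tail* is $M$. Its *children* are the maximal members of $\mathcal B$ contained in $M\setminus\{j\}$, and we write $\mathrm{ch}(e)$ for the set of them. By Definition 2 the children partition $M\setminus\{j\}$. Hence each member of $\mathcal B$ inside $M\setminus\{j\}$ lies in exactly one child.

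A *tree on $M$* consists of a cell with tail $M$ and a tree on each child of that cell. A *tree* is a tree on $[k]$. It has exactly one cell for each treatment, and the tails of its cells are distinct. We identify it with the indicator vector of its cells.

Every unit has a tree: start at $[k]$, and at each menu $M$ reached use the cell $(M,X_M,R_{X_M})$. Conversely, every tree belongs to some unit. To see this, rank the treatments by decreasing size of their tails and read $R$ from the cells.

**Lemma 3.** *Let $(M,j,i)$ be a cell of a unit's tree, and let $j\in N\in\mathcal B$. Then $X_N=j$ if and only if $N\subseteq M$.*

*Proof.* If $N\subseteq M$, then $j$ is ranked highest in $M$ and hence in $N$. For the converse, descend the tree from $[k]$. If the current cell $(M',j',i')$ has $N\subseteq M'$ and $j'\notin N$, then $N$ lies in a child, and we move to that child. We eventually reach a cell with $j'\in N\subseteq M'$, and then $X_N=j'$. If $X_N=j$, this is the cell of $j$, so $N\subseteq M$. ∎

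Let $q(e)$ be the probability that the unit's tree contains $e$. Lemma 3 gives
$$p_N(j,i)=\sum_{M\in\mathcal B:\ M\supseteq N}q(M,j,i)\qquad(j\in N). \tag{1}$$
This system is triangular, so $q$ is computed from the data by starting with the largest menu. A law is compatible exactly when its cell probabilities are $q$.

Call $(M,j,i)$ *good* if $(j,i)\in G_N$ for every $N\in\mathcal B$ with $j\in N\subseteq M$, and *bad* otherwise. A set of cells is good if all its cells are good. By Lemma 3, $\theta$ is the probability that the unit's tree is good. Put
$$g(e)=q(e)\,\mathbf 1\{e\text{ is good}\},\qquad g(M,j)=\sum_i g(M,j,i).$$

A *tree flow of value $t$* is a vector $x\ge0$ on the cells such that
$$\sum_{e\text{ with tail }M}x(e)=t\,\mathbf 1\{M=[k]\}+\sum_{e:\ M\in\mathrm{ch}(e)}x(e)\qquad(M\in\mathcal B). \tag{2}$$
Every tree is a tree flow of value 1, and therefore so is $q$.

**Lemma 4.** *The equations (2) are equivalent to*
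$$\sum_{(M,j,i):\ j\in N\subseteq M}x(M,j,i)=t\qquad(N\in\mathcal B). \tag{3}$$

*Proof.* Sum (2) over all $M\supseteq N$. A cell whose tail does not contain $N$ appears on neither side. A cell $(M,j,i)$ with $N\subseteq M\setminus\{j\}$ has exactly one child containing $N$, so it cancels. A cell with $j\in N\subseteq M$ appears only on the left. What remains is (3). This summation is triangular and hence invertible. ∎

**Lemma 5** (Reduction). *Every tree flow of value $t$ is a non-negative combination of trees with total weight $t$. The set $\Theta$ consists of the total weights of the good trees in such decompositions of $q$.*

*Proof.* If $t=0$, then (2) gives $x=0$ by downward induction on $|M|$. If $t>0$, some cell with tail $[k]$ has $x>0$. By (2), each child of a positive cell is the tail of a positive cell. So there is a tree inside the support of $x$. Subtract its largest multiple that keeps $x$ non-negative, and repeat with a smaller support.

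Decompositions of $q$ are exactly the laws of the tree under compatible laws, because every tree belongs to some unit. ∎

## 4 Main results

We state the general theorem, prove its two halves, and then specialize it.

### 4.1 Problem Statement

For a family $\mathcal D\subseteq\mathcal B$, let $\partial\mathcal D$ be the set of cells that have their tail in $\mathcal D$ and either are bad or have a child outside $\mathcal D$.

**Theorem 6.** *For every building set, all compatible data and every query, $\Theta=[L,U]$, where*
$$L=\max_{\mathcal D\subseteq\mathcal B,\ [k]\in\mathcal D}\Big(1-\sum_{e\in\partial\mathcal D}q(e)\Big),$$
$$U=\max\{t:\ \text{some tree flow }x\text{ of value }t\text{ satisfies }x\le g\}.$$
*Both are computable in time polynomial in the size of the data, and $L$ needs one maximum-flow computation.*

The program for $U$ has one variable per table entry and one equation per menu. For dose ranges, for example, it has $O(k^3n)$ variables.

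### 4.2 The upper bound proof

*Soundness.* Given a compatible law, let $x(e)$ be the probability that the tree is good and contains $e$. Then $x$ is a tree flow of value $\theta$ with $x\le g$. Hence $\theta\le U$.

*Attainability.* Let $x\le g$ be a tree flow of value $U$. Then $q-x$ is a tree flow of value $1-U$. Decompose both by Lemma 5 and add the decompositions. Every tree used for $x$ is good, so the resulting compatible law has $\theta\ge U$. ∎

### 4.3 The lower bound proof

A tree is good only if all its branches are good, which is why $U$ needs a branching flow. One branch is enough to make a tree bad. The lower bound therefore needs only an ordinary network.

*Soundness.* Let $[k]\in\mathcal D$, and suppose a tree has no cell in $\partial\mathcal D$. Descending from $[k]$ shows that all its tails are in $\mathcal D$ and all its cells are good. The union bound gives $1-\theta\le\sum_{e\in\partial\mathcal D}q(e)$. Hence $\theta\ge L$.

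For attainability, build a network whose nodes are the menus, the cells and a sink. The source is $[k]$. The arcs are:

- from the tail of each cell $e$ to $e$, with capacity $q(e)$;
- from each good cell to each of its children, with infinite capacity;
- from each bad cell to the sink, with infinite capacity.

**Lemma 7** (Cuts). *The maximum flow in this network has value $1-L$.*

*Proof.* Let $\mathcal D$ be the set of menus on the source side of a finite cut. A cell can be on the source side only if it is good and all its children are in $\mathcal D$. A cell on the sink side costs $q(e)$ if its tail is in $\mathcal D$, and nothing otherwise. The cheapest cut with this $\mathcal D$ therefore costs $\sum_{e\in\partial\mathcal D}q(e)$. Now apply max-flow/min-cut. ∎

**Lemma 8** (Attainability). *Some compatible law has $\theta\le L$.*

*Proof.* The network is acyclic, so a maximum flow splits into paths from $[k]$ to bad cells. The paths have total weight $1-L$, and those through a cell $e$ have weight at most $q(e)$. Take a population of mass 1, and assign to each path a separate group of units whose mass is the weight of the path.

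We grow a tree for every unit, processing the menus in order of decreasing size. Initially every unit has reached $[k]$. A unit that is given a cell reaches all children of that cell. We maintain two properties: each cell $e$ already processed is given to mass exactly $q(e)$, and each assigned unit has been given all processed cells on its path.

When $M$ is processed, (2) shows that the units that have reached $M$ have mass $\sum_{e\text{ with tail }M}q(e)$. They include all units whose path passes through $M$. Give each of these the next cell on its path. This uses at most $q(e)$ of any cell $e$. Distribute the other units at $M$ so that every cell with tail $M$ receives exactly $q(e)$. Both properties are preserved.

At the end we have a decomposition of $q$ in which every assigned unit has a bad cell. So $\theta\le1-(1-L)=L$. ∎

This proves Theorem 6.

### 4.4 Two families with closed forms

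**Hierarchical menus.** A hierarchical design is a rooted tree under inclusion, with the singletons as leaves. Add a vertex $\top$ above $[k]$. Let $M^+$ be the vertex immediately above $M$, and let $\delta(M)$ be the number of menus immediately below $M$. For $W\subseteq\mathcal B\cup\{\top\}$ put
$$\kappa(W)=\sum_{M\in W\cap\mathcal B}\big(1-\delta(M)\big)-\mathbf 1\{\top\in W\}.$$

**Theorem 9.** *For a hierarchical design,*
$$U=\min_{W:\ \kappa(W)>0}\ \frac1{\kappa(W)}\sum_{(M,j):\ \{j\}\in W,\ M^+\notin W}g(M,j),$$
*where the sum is over pairs with $j\in M\in\mathcal B$.*

*Proof.* Fix $t\ge0$ and form a digraph on $\mathcal B\cup\{\top\}$. For each $N\in\mathcal B$, add a downward arc $N^+\to N$ that must carry exactly $t$. For each pair $(M,j)$, add a return arc $\{j\}\to M^+$ that carries an amount $x(M,j)\in[0,g(M,j)]$.

Consider the vertices at or below $N$. The only arc entering this set is $N^+\to N$. The arcs leaving it are the return arcs with $j\in N\subseteq M$. Conservation on all these sets is equivalent to conservation at all vertices. So the circulations are exactly the solutions of (3), summed over $i$. By Lemma 4, a circulation exists if and only if $t\le U$.

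The number of downward arcs entering $W$, minus the number leaving it, is $\kappa(W)$. Hoffman's condition for $W$ therefore reads
$$t\,\kappa(W)\le\sum_{(M,j):\ \{j\}\in W,\ M^+\notin W}g(M,j).$$
It is automatic when $\kappa(W)\le0$. ∎

In the minimal design, with the query of Theorem 1, we have $g([k],j)=\gamma_j$ and $g(\{j\},j)=d_j$. The sets with $\kappa(W)>0$ give the following terms.

| $W$ | $\kappa(W)$ | term |
|---|---|---|
| all singletons and $[k]$ | $1$ | $\sum_j\gamma_j$ |
| the singletons in $I\neq\varnothing$ | $\lvert I\rvert$ | the average of $d_j+\gamma_j$ over $I$ |
| the singletons in $I$, $\lvert I\rvert\ge2$, and $\top$ | $\lvert I\rvert-1$ | $\sum_{j\in I}d_j/(\lvert I\rvert-1)$ |

For the lower bound, let $\mathcal D$ consist of $[k]$ and the singletons in $J$. Its term in $L$ is
$$\sum_{j:\ [k]\setminus\{j\}\subseteq J}\gamma_j-\sum_{j\in J}s_j .$$
This is zero for $J=\varnothing$ and non-positive for $|J|\le k-2$. The remaining $k+1$ sets give the other terms of Theorem 1, which is thus recovered in full.

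**All menus.** Now $(M,j,i)$ has the single child $M\setminus\{j\}$, or no child if $M=\{j\}$. Trees are paths from $[k]$ to $\varnothing$, and tree flows are ordinary flows. Möbius inversion of (1) and max-flow/min-cut give the following.

**Corollary 10.** *If $\mathcal B$ contains all menus, then $q(M,j,i)=\sum_{N\supseteq M}(-1)^{|N\setminus M|}p_N(j,i)$ and*
$$U=\min_{\mathcal D\subseteq\mathcal B,\ [k]\in\mathcal D}\ \sum_{j\in M\in\mathcal D,\ M\setminus\{j\}\notin\mathcal D}g(M,j).$$

The lower bound in Theorem 1 needs only $k+2$ terms. No such shortening is possible here. Take $\mathrm{PNS}(k)$ and uniform rankings, so that each menu $M$ of size $\lfloor k/2\rfloor$ is visited with probability $\pi=\binom{k}{\lfloor k/2\rfloor}^{-1}$. Let all treatments hit, except possibly at the cells entering and leaving such a menu. The good masses $u_M$ entering $M$ and $v_M$ leaving $M$ can be chosen freely in $[0,\pi]$. Entering and leaving paths can be paired arbitrarily, so
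$$L=\sum_M(u_M+v_M-\pi)^+,\qquad U=\sum_M\min(u_M,v_M).$$
Each bound therefore has at least $2^{\binom{k}{\lfloor k/2\rfloor}}$ linear pieces.

### 4.5 The other designs

For general building sets, the linear program for $U$ can be as rich as any fractional matching problem. For non-empty sets $E_1,\dots,E_T$ with union $[m]$, the *fractional matching number* is
$$\nu^*=\max\Big\{\sum_ux_u:\ x\ge0,\ \sum_{u:\,v\in E_u}x_u\le1\text{ for all }v\in[m]\Big\}.$$

**Proposition 11.** *There is a population of $T$ equally weighted individuals, with $k=(m+1)T+3m$ doses and binary outcomes, for which the upper bound on $\mathrm{PNS}(k)$ from all dose ranges is $\nu^*/T$.*

*Proof.* Arrange the doses as $P_0,Z_1,P_1,\dots,Z_m,P_m$. Each block $P_v$ has $T$ doses, and each $Z_v$ is a triple $\{z_v-1,z_v,z_v+1\}$. Individual $u$ ranks the doses as follows.

1. First come its *pivots*, the $u$-th doses of $P_0,\dots,P_m$, in this order.
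2. Next come the triples. Within $Z_v$, the dose $z_v$ is last if $v\in E_u$ and first otherwise.
3. The remaining doses follow in increasing order.

Every dose hits, except that $z_v$ hits for only one of the individuals with $v\in E_u$.

Consider a menu in the tree of $u$ that meets a triple and is neither $[k]$ nor some $\{z_v\}$. It is bordered by a pivot of $u$ and by no non-pivot dose of a block, so it determines $u$. A menu in the tree that meets no triple lies inside a block, and its smallest dose is chosen. Hence every menu other than $[k]$ has at most one choice with $q>0$, while the choice at $[k]$ determines $u$. Apart from outcomes, the only trees in the support of $q$ are therefore the $T$ original ones.

Give the good tree of shape $u$ weight $x_u/T$. It has a cell with tail $\{z_v\}$ exactly when $v\in E_u$, and $g(\{z_v\},z_v)=1/T$. So the constraint $x\le g$ at these cells says that $(x_u)$ is a fractional matching. This implies $x_u\le1$, which implies the constraints at all other cells. ∎

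In a population of $T$ equally weighted individuals, Theorem 9 makes $TU$ a fraction with denominator at most $k$. Dose ranges behave differently. The $p$-subsets of a $(p+1)$-set have $\nu^*=1+1/p$. Taking a disjoint union over the primes $p\le P$ gives $k=O(P^4)$, while $TU$ has denominator $\prod_{p\le P}p=e^{(1+o(1))P}$.

Without Definition 2, even polynomial time is out of reach unless $\mathrm P=\mathrm{NP}$.

**Proposition 12.** *Computing the sharp upper bound on $\mathrm{PNS}(k)$ is NP-hard for designs consisting of the singletons, $[k]$ and some pairs. This holds for binary outcomes and data promised to be compatible.*

*Proof.* Let $\Gamma$ be a graph on $[m]$, let $k=m+1$, and use the edges of $\Gamma$ as the pairs. Prescribe these data:

- each $j\le m$ misses with probability $1/m$;
- treatment $k$ always hits and is always chosen from $[k]$;
- from an edge, each end is chosen with probability $1/2$, and the chosen treatment always hits.

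Under a compatible law, the set of misses is independent in $\Gamma$. Conversely, take any random independent set that contains each vertex with probability $1/m$, for example a uniform singleton. Let it be the set of misses. Rank $k$ first, then the other hits in random order, then the misses. This reproduces the data.

The least possible probability that this set is non-empty is $\chi_f(\Gamma)/m$, where $\chi_f$ is the fractional chromatic number. So the upper bound is $1-\chi_f(\Gamma)/m$. Computing $\chi_f$ is NP-hard (Grötschel, Lovász and Schrijver, 1981; Lund and Yannakakis, 1994). ∎

A related hardness result for the probability of a union of events is due to Kaski, Mannila and Mohapatra (2026).

## 5 Identification results

We first decide exactly when $L=U$, and then ask how wide the interval is in a random population.

### 5.1 When the bounds meet

Call a tree *possible* if all its cells have $q>0$. If a possible tree has a cell with tail $M$, it splits into an *inside*, which is its subtree on $M$, and an *outside*, which consists of the other cells. Any inside of $M$ and any outside of $M$ combine into a possible tree. Call $M$ *ambiguous* if it has a good and a non-good inside, and also a good and a non-good outside.

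**Theorem 13.** *For every building set and every query, $L=U$ if and only if no menu is ambiguous. In particular, point identification depends only on which entries of $q$ vanish.*

*Proof.* Write $o+\iota$ for the tree with outside $o$ and inside $\iota$. Suppose $M$ is ambiguous, with $o,\iota$ good and $o',\iota'$ not good. For small $\varepsilon>0$, the vector $q-\varepsilon(o+\iota+o'+\iota')$ is a tree flow. Fix a decomposition of it. We can complete this with weight $\varepsilon$ on each of $o+\iota$ and $o'+\iota'$, or with weight $\varepsilon$ on each of $o+\iota'$ and $o'+\iota$. The two values of $\theta$ differ by $\varepsilon$.

Now suppose no menu is ambiguous, and let $\phi$ be the indicator of being good. For insides $\iota,\iota'$ and an outside $o$ of the same menu,
$$\phi(o+\iota)-\phi(o+\iota')=\phi(o)\big(\phi(\iota)-\phi(\iota')\big).$$
This does not depend on $o$, because $\phi$ is constant on the outsides or on the insides.

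For each menu that is the tail of a positive cell, fix one such cell. By (2), following the fixed cells gives a reference tree $\rho_M$ on each such menu $M$. For a positive cell $e$ with tail $M$, let $\rho_e$ consist of $e$ and the reference trees on its children. Let $w(e)$ be the change in $\phi$ when the inside $\rho_M$ is replaced by $\rho_e$. We have just seen that this does not depend on the outside.

Any possible tree $\tau$ is obtained from $\rho_{[k]}$ by making this replacement for each $e\in\tau$, from the top down. Hence $\phi(\tau)=\phi(\rho_{[k]})+\sum_{e\in\tau}w(e)$. Under every compatible law,
$$\theta=\phi(\rho_{[k]})+\sum_{e:\,q(e)>0}q(e)\,w(e).\qquad∎$$

The exchange in the first part is the one Turansick (2022) uses for rankings. The second part parallels the additivity criterion of Koch and Imai (2026) for potential outcomes with restricted support.

**Example.** Let $k\ge3$, let outcomes be binary and rankings uniform, and let every treatment hit except the one ranked second. Then $\gamma_j=s_j=1/k$ and $d_j=1-2/k$. Theorem 1 gives
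$$0\le\mathrm{PNS}(k)\le\frac{k-2}{k-1}.$$
Add the $k$ menus that omit one treatment. Every positive cell with a tail of size $k-1$ is bad, so Theorem 6 gives $\Theta=\{0\}$.

Treating these menus as an unrestricted instrument, as in Song et al. (2024), would give no improvement. Let mass $\frac{k-2}{k-1}$ hit everywhere, and let the other units hit at a single uniformly random treatment. Every unit chooses a hit from $[k]$. From a menu of size $k-1$, a single-hit unit whose hit is available chooses a miss with probability $\frac{k-2}{k-1}$. All remaining choices are uniform. A miss is then observed in such a menu with probability $\frac1{k(k-1)}+\frac{k-2}{k(k-1)}=\frac1k$, and by symmetry all tables are reproduced.

### 5.2 Random populations

The set of treatments that an individual ranks below a given one can single out that individual. It then links outcomes recorded in different studies. The next theorem measures this effect for the classical two-treatment PNS. Let $H$ be the binary entropy function, in bits.

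**Theorem 14.** *Let $\mathcal B$ contain all menus and let $\theta=\mathbb P(A_1,A_2)$. For each $k$, take $T=T_k\to\infty$ equally weighted individuals with fixed response types. Suppose the fractions satisfying $A_1$, $A_2$ and both converge to $\alpha_1$, $\alpha_2$ and $\theta_0$. Draw the rankings independently and uniformly, and suppose $k^{-1}\log_2T\to\lambda\in[0,\infty]$. Define $\eta\in[0,\frac12]$ by $H(\eta)=\min(\lambda,1)$, and put $\omega=(1-2\eta)^2$. Then, in probability as $k\to\infty$,*
$$L\to\omega\,\theta_0+(1-\omega)(\alpha_1+\alpha_2-1)^+,\qquad U\to\omega\,\theta_0+(1-\omega)\min(\alpha_1,\alpha_2).$$
*For every $\lambda$, the bounds from the minimal design converge to the Fréchet bounds $(\alpha_1+\alpha_2-1)^+$ and $\min(\alpha_1,\alpha_2)$.*

Here $L$ and $U$ range over all compatible laws. They use no knowledge of $T$ or of how the rankings were drawn.

*Proof.* Number the positions in a ranking from $1$ to $k$. All limits below are in probability.

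*Step 1 (the interval is no wider).* If $\eta=\frac12$, this is Fréchet's inequality. Otherwise fix $\varepsilon>0$ with $\eta+\varepsilon<\frac12$. Call an individual *central* if treatments 1 and 2 both have positions in $[(\eta+\varepsilon)k,(1-\eta-\varepsilon)k]$. Its *link* is the sequence of menus on its path that contain exactly one of these two treatments.

A menu in the link of a central individual has a size $t$ with $\binom kt\ge2^{kH(\eta+\varepsilon)}/(k+1)$. So the probability that any other individual visits a menu of this link is at most
$$k(k+1)\,T\,2^{-kH(\eta+\varepsilon)}.$$
This tends to zero, since $\lambda=H(\eta)<H(\eta+\varepsilon)$. Call a central individual *isolated* if nobody else visits its link. By Markov's inequality and the law of large numbers, the isolated individuals have mass tending to $\omega_\varepsilon=(1-2\eta-2\varepsilon)^2$. Their masses on $A_1$, $A_2$ and both tend to $\omega_\varepsilon\alpha_1$, $\omega_\varepsilon\alpha_2$ and $\omega_\varepsilon\theta_0$.

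Each menu in an isolated link has just one positive cell entering it and one leaving it. Under any compatible law, mass exactly $1/T$ therefore follows this link, and that mass has the individual's values of $R_1$ and $R_2$. A path has only one link, so these events are disjoint for different individuals.

The remaining mass tends to $1-\omega_\varepsilon$. Its masses on $A_1$ and $A_2$ are fixed by the experiments, and tend to $(1-\omega_\varepsilon)\alpha_1$ and $(1-\omega_\varepsilon)\alpha_2$. Apply Fréchet's inequalities to this remainder and let $\varepsilon\to0$.

*Step 2 (the interval is no narrower).* If $\eta=0$, the true population gives $\theta\to\theta_0$, which suffices. Otherwise fix $0<\varepsilon<\eta$. Call an individual *peripheral* if treatment 1 or 2 has a position below $(\eta-\varepsilon)k$ or above $(1-\eta+\varepsilon)k$. Assign it to the stratum $(j,M)$, where $j$ is the smaller such treatment and $M$ is the tail of the cell of $j$. Either $M$ or its complement has at most $(\eta-\varepsilon)k+1$ elements. So the number of strata satisfies
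$$K\le2^{k(H(\eta-\varepsilon)+o(1))}=o(T).$$

Permuting the values of $R_j$ within the stratum $(j,M)$ leaves $q$ unchanged. Suppose a stratum $\sigma$ has $N_\sigma$ members, of whom $N_{\sigma1}$ satisfy $A_1$ and $N_{\sigma2}$ satisfy $A_2$. A permutation can make the number satisfying both equal to $\min(N_{\sigma1},N_{\sigma2})$, or to $(N_{\sigma1}+N_{\sigma2}-N_\sigma)^+$.

The stratum depends only on the ranking. If it has probability $\pi_\sigma$, the three counts are binomial with success probability $\pi_\sigma$ and at most $T$ trials. Their expected absolute deviations, summed over all strata, are at most
$$3\sum_\sigma\sqrt{\pi_\sigma T}\le3\sqrt{KT}=o(T).$$

Put $\omega'_\varepsilon=(1-2\eta+2\varepsilon)^2$, so that $\sum_\sigma\pi_\sigma\to1-\omega'_\varepsilon$. The peripheral individuals can thus contribute $1-\omega'_\varepsilon$ times either Fréchet bound, up to $o(1)$. The other individuals contribute $\omega'_\varepsilon\theta_0+o(1)$. Let $\varepsilon\to0$.

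*Step 3 (the minimal design).* Here $R_1$ can be permuted freely among all individuals with $X_{[k]}\ne1$ without changing either table. The other individuals have expected mass $1/k$. So both Fréchet bounds are attained up to $o(1)$. ∎

## 6 Conclusion

Experimental and observational data are the two extreme menus of one design, and the bounds of Shu and Li extend to every building set of menus between them. The lower bound stays a minimum cut, because one bad branch spoils a tree. The upper bound packs whole trees. It keeps a closed form for hierarchical menus and for all menus, but encodes arbitrary fractional matchings for dose ranges. The added menus can shrink an almost vacuous interval to a point, and Theorem 13 says exactly when a point is reached.

These results assume exact tables and rankings that do not depend on the offer. In particular, Theorem 14 uses exponentially many exact tables, so it concerns identification and gives no sample-size guarantee. Inference from sampled tables remains open, as does a classification of the building sets for which $U$ has the form in Theorem 9.
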